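\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Stochastic Nonconvex Bilevel Optimization:\\ Convergence of the Iterates Down to the Robbins--Monro Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
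\noindent We ask whether a stochastic gradient method for simple bilevel optimization selects a point when neither level is convex. Existing guarantees bound residuals at a randomly drawn iterate and use growing batches. For analytic or semialgebraic objectives, we show that a scheduled multiplier and one sample per level make bounded trajectories converge almost surely, at a polynomial rate. The lower-level solution set may be arbitrarily singular. The result holds for lower-level step-sizes $k^{-a}$ with any $a\in(1/2,1)$, provided the noise has enough moments and a ratio of schedule exponents is chosen irrational. The threshold $1/2$ is sharp. This improves on the known range $a>2/3$ even for single-level stochastic gradient descent. The convergent schedules include ones whose worst-case oracle complexity is arbitrarily close to $\cO(\varepsilon^{-4})$.
\end{abstract}

\section{Introduction}

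This paper concerns the \textit{simple stochastic nonconvex bilevel program}
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^m}\Big\{f(x)\colon\quad x\in\argmin_{y\in\R^m}g(y)\Big\},
\end{equation}
in which $f=\E f_\xi$ and $g=\E g_\zeta$ are smooth and known only through stochastic gradients. The role of $f$ is to choose a point from a lower-level solution set that is typically a continuum. A basic question about any algorithm is therefore whether it chooses a point at all, that is, whether its iterates converge.

For convex objectives, the asymptotic behaviour of regularization and penalty schemes is a classical subject \cite{Sol,ACP}. Without convexity, the available results bound stationarity residuals. Cao et al.\ \cite{Cao} did so for the Dynamic Barrier Gradient Descent of \cite{Gong}, and Ahmadi et al.\ \cite{Ahm} for stochastic variants. Cortild et al.\ \cite{CSPC} removed the rare-visit assumption of \cite{Ahm} with their method SDBGD, which uses $\cO(\varepsilon^{-4})$ upper-level and $\cO(\varepsilon^{-7})$ lower-level gradients. They asked what the right stochastic counterpart of multiplier-based methods should be. None of these bounds implies convergence of the iterates.

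There are two obstacles. First, the multiplier must diverge, so there is no fixed objective to which a \L ojasiewicz inequality applies. The second obstacle is present even for $f=0$. Stochastic gradient descent (SGD) with steps $\alpha_k\propto k^{-a}$ is known to converge on analytic objectives for $a>3/4$ by Tadi\'c \cite{Tad}, and for $a>2/3$ by Dereich and Kassing \cite{DK}. \L ojasiewicz arguments control $\sum\alpha_k\|\nabla g(x_k)\|$. Already for a quadratic this sum behaves like $\sum\alpha_k^{3/2}$, which is infinite for $a\le2/3$. In their framework, which allows non-gradient drifts, the authors of \cite{DK} argue that $2/3$ is the natural limit. Good worst-case bounds, however, require $a$ close to $1/2$.

To go below $2/3$, one must show that the gradient steps cancel each other. Near a nondegenerate manifold of minimizers this is well understood \cite{Kat,LWA}. We prove it for arbitrary subanalytic singularities and a moving objective. Table \ref{tab} compares the results.

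\begin{table}[H]
\centering\small
\caption{Lower-level oracle calls for $(\varepsilon,\varepsilon)$-stationarity, and almost sure convergence of bounded iterates. Here $\iota>0$ is arbitrary. The last column assumes analytic objectives and enough noise moments.}\label{tab}
\begin{tabular}{|l|ccc|l|}\hline
\textbf{Algorithm}&\textbf{Levels}&\textbf{Batch}&\textbf{Lower}&\textbf{Iterates converge?}\\\hline
VR-PR-SDBPG \cite{Ahm}&2&growing&$\cO(\varepsilon^{-8})$&not established\\
SDBGD \cite{CSPC}&2&growing&$\cO(\varepsilon^{-7})$&not established\\\hline
SGD \cite{Tad}&1&1&N/A&for $a>3/4$\\
SGD \cite{DK}&1&1&N/A&for $a>2/3$\\\hline
Algorithm \ref{alg} (this work)&1 or 2&1&$\cO(\varepsilon^{-4-\iota})$&for $a>1/2$ (sharp)\\\hline
\end{tabular}
\end{table}

\textbf{Contributions.} We prove almost sure convergence of the iterates, at a polynomial rate, for a single-loop method for Problem \eqref{P} (Theorem \ref{thm}). No convexity, Polyak--\L ojasiewicz condition, constraint qualification or isolated solution is assumed. To our knowledge, even the case $f=0$ is new for $1/2<a\le2/3$ (Corollary \ref{cor:sgd}). We also identify the limit and give anytime residual bounds for the same schedules.

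\section{Problem Setup and Stationarity}

We keep the smoothness conditions of \cite{CSPC}, in finite dimension.

\begin{assumption}\label{ass1}
The functions $f,g\colon\R^m\to\R$ are bounded below and have $L_f$- and $L_g$-Lipschitz gradients, with $\|\nabla f\|\le G_f$. The stochastic gradients are unbiased and have uniformly bounded variance.
\end{assumption}

Bounded gradient trajectories of a $C^\infty$ function need not converge, so more structure is required.

\begin{assumption}\label{ass2}
The following hold.
\begin{enumerate}
\item The functions $f$ and $g$ are subanalytic.
\item For some $p\ge2$, both $\E\|\nabla f_\xi(x)-\nabla f(x)\|^p$ and $\E\|\nabla g_\zeta(x)-\nabla g(x)\|^p$ are bounded in $x$.
\end{enumerate}
\end{assumption}

The first item covers all real-analytic and all semialgebraic functions. The second holds for every $p$ when the noise is bounded or sub-Gaussian. The numerical example of \cite{CSPC} satisfies both.

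\begin{definition}[$(\varepsilon_f,\varepsilon_g)$-stationarity \cite{Cao}]
We call $x$ \textit{$(\varepsilon_f,\varepsilon_g)$-stationary} when $\|\nabla g(x)\|^2\le\varepsilon_g$ and $\|\nabla f(x)+\lambda\nabla g(x)\|^2\le\varepsilon_f$ for some $\lambda\ge0$.
\end{definition}

\section{Stochastic Gradient Descent with a Scheduled Multiplier}

SDBGD computes its multiplier as a ratio of sampled quantities. We use a multiplier that ignores the samples. Fix $a\in[0,1)$, $b>0$, $\nu\ge0$ and $0<\alpha\le1/(L_f+L_g)$, and set
\[
\lambda_k=k^b,\qquad\eta_k=\alpha k^{-a-b},\qquad B_{f,k}=\lceil k^{\nu-2b}\rceil,\qquad B_{g,k}=\lceil k^\nu\rceil .
\]
The lower-level step-size is $\alpha_k=\eta_k\lambda_k=\alpha k^{-a}$. The choice $\nu=0$ gives one sample per level. This is the standard iterative penalty method, and our contribution is its analysis.

\begin{algorithm}[H]
\caption{SGD with a Scheduled Multiplier}\label{alg}
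\begin{algorithmic}
\For{$k=1,2,\ldots$}
\State Average $B_{f,k}$ and $B_{g,k}$ fresh independent stochastic gradients at $x_k$ to form $\nabla f_k$ and $\nabla g_k$.
\State Update $x_{k+1}=x_k-\eta_k(\nabla f_k+\lambda_k\nabla g_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of the Iterates]\label{thm}
Let Assumptions \ref{ass1} and \ref{ass2} hold, and suppose that
\begin{equation}\label{cond}
a+\frac\nu2>\frac12+\frac1p\qquad\text{and}\qquad\frac{1-a}{b}\notin\mathbb Q .
\end{equation}
Almost surely on the event that $(x_k)$ is bounded, there are $x_\infty\in\R^m$ and $\delta'>0$ such that
\[
\|x_k-x_\infty\|=\cO(k^{-\delta'}).
\]
If $g$ is coercive, this event has probability one.
\end{theorem}

The irrationality condition concerns only the user's parameters. When $f_\xi\equiv0$, the iterates do not depend on $b$, so the condition disappears.

\begin{corollary}[Single-Level SGD]\label{cor:sgd}
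Let $g$ satisfy Assumptions \ref{ass1} and \ref{ass2}, and let $\frac12+\frac1p<a<1$. Almost surely on the event that it is bounded, the sequence $x_{k+1}=x_k-\alpha k^{-a}\nabla g_{\zeta_k}(x_k)$ converges at a polynomial rate.
\end{corollary}

The proofs are in Appendix \ref{app}. The argument is pathwise, and uses only that sums of the noise grow like square roots. We test the recursion against Lipschitz vector fields along which the penalized objective has an almost constant derivative. This yields an approximate energy identity between any two iterates that lie in the same region, out of polylogarithmically many. A counting argument then shows that the iterates move diffusively and cannot gain energy. Stratifications have been used before to study subgradient sequences \cite{DDKL,LS}. Here they serve to capture cancellation.

Let $d_k=\nabla f(x_k)+\lambda_k\nabla g(x_k)$, and draw $N_K$ uniformly from $\{K,\ldots,2K-1\}$.

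\begin{corollary}[Stationarity]\label{cor:stat}
The following hold.
\begin{enumerate}
\item \textbf{(Anytime)} Under Assumption \ref{ass1} alone, if $2a+\nu>1$, then
\[
\E\|d_{N_K}\|^2=\cO(K^{a+2b-1})\quad\text{and}\quad\E\|\nabla g(x_{N_K})\|^2=\cO(K^{a-1}+K^{-2b}).
\]
\item \textbf{(Limit)} In Theorem \ref{thm}, $\nabla g(x_\infty)=0$. If $a+2b<1$, then for every $\varepsilon>0$ infinitely many iterates are $(\varepsilon,\varepsilon)$-stationary. In that case, let $\B$ be a closed ball containing the iterates. The critical set of $g$ in $\B$ has a finite partition into manifolds, depending only on $g$ and $\B$, such that $x_\infty$ is critical for the restriction of $f$ to the manifold containing it.
\end{enumerate}
\end{corollary}

Taking $(a,b,\nu)$ close to $(\frac12,\frac18,0)$ or to $(0,\frac14,1)$ gives the following.

\begin{corollary}[Oracle Complexity]\label{cor:cx}
Let Assumptions \ref{ass1} and \ref{ass2} hold for every $p$, and let $\iota>0$. There is a schedule satisfying \eqref{cond}, with one sample per level, whose expected residuals fall below $\varepsilon$ in $\cO(\varepsilon^{-4-\iota})$ iterations. Another schedule satisfying \eqref{cond} needs $\cO(\varepsilon^{-2-\iota})$ iterations, with $\cO(\varepsilon^{-3-\iota})$ upper-level and $\cO(\varepsilon^{-4-\iota})$ lower-level gradients.
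\end{corollary}

The residual bounds themselves follow from the usual descent argument \cite{GL}. What is new is that these schedules also converge. In our notation, the condition of \cite{DK} reads $3a+\nu>2$. Within that range, Corollary \ref{cor:stat} gives no better than $\varepsilon^{-6}$ lower-level gradients.

\section{Illustrations of Sharpness}

\textbf{The threshold $1/2$.} Take $m=1$, $f=0$, $g(x)=\frac12\dist(x,[-1,1])^2$, and additive noise $\zeta_k=\pm1$ with equal probabilities. Let $\nu=0$, $a\le1/2$ and $x_1=0$. The iterates stay in $[-2,2]$. If they converged, $g'(x_k)$ would eventually be always nonnegative or always nonpositive. The partial sums of $\sum\alpha_k\zeta_k$ would then be bounded on one side, which has probability zero.

\textbf{The arithmetic condition.} Take $g=0$, $f(x)=x^4$ near the origin, a small $x_1>0$, no noise, and $(1-a)/b=1$. Then $x_k\asymp(\log k)^{-1/2}$. So some ratios must be excluded for a polynomial rate.

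\textbf{The exponent $4$.} Take $f(s,x)=\sin s$ and $g(s,x)=s^2/2+\phi(x)$. At an $(\varepsilon,\varepsilon)$-stationary point with $\varepsilon\le1/16$, we have $\lambda\ge1/(2\sqrt\varepsilon)$, and hence $\|\nabla\phi(x)\|\le2\varepsilon$. By \cite{Arj}, no dimension-free guarantee under Assumption \ref{ass1} uses fewer than order $\varepsilon^{-4}$ lower-level gradients.

\section{Conclusion}

For subanalytic objectives, a scheduled multiplier gives a stochastic bilevel method that uses single samples, has a nearly optimal worst-case exponent, and converges to a point. This is one answer to the question of \cite{CSPC}. The convergence theorem assumes more than their residual bounds do: finite dimension, subanalyticity, bounded iterates and higher moments. The exponent $\delta'$ is not explicit, and the limit need not be a global solution.

\textbf{Open Question.} Our argument requires the mean direction to be a gradient, which can fail when the multiplier depends on the state.
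\begin{quote}
\textit{For which state-dependent multipliers do the iterates converge on all analytic problems?}
\end{quote}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem{Ahm} M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet. Coupling forward-backward with penalty schemes and parallel splitting for constrained variational inequalities. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{BM} E. Bierstone, P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem{Cao} J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.
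\bibitem{CSPC} D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
\bibitem{DD} A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. \emph{Ann. Inst. Fourier} 67, 2017.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{DK} S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385.
\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{GL} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{Gong} C. Gong, X. Liu, Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: a dynamic barrier approach. \emph{NeurIPS}, 2021.
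\bibitem{Gub} M. Gubinelli. Controlling rough paths. \emph{J. Funct. Anal.} 216, 2004.
\bibitem{HY} I. Halupczok, Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. \emph{J. Eur. Math. Soc.} 20, 2018.
\bibitem{Kat} G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.
\bibitem{LS} L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
\bibitem{LWA} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{NV} N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49, 2016.
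\bibitem{Par} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27, 1994.
\bibitem{Sol} M. Solodov. An explicit descent method for bilevel convex optimization. \emph{J. Convex Anal.} 14, 2007.
\bibitem{Tad} V. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125, 2015.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Write $\mu_k=k^{-b}$ and $h_\mu=g+\mu f$. Algorithm \ref{alg} reads
\begin{equation}\label{rec}
x_{k+1}=x_k-\alpha_k\nabla h_{\mu_k}(x_k)+e_k,
\end{equation}
where $(e_k)$ is a martingale difference sequence. The main work is the following deterministic statement.

\begin{proposition}[Pathwise Convergence]\label{prop}
Let $f,g$ be smooth and subanalytic as in Assumptions \ref{ass1} and \ref{ass2}, and let $(1-a)/b\notin\mathbb Q$. Let a solution of \eqref{rec} stay in a closed ball $\B$ centred at $0$. Suppose that, for some $\kappa\in(0,1)$ and all large powers of two $n$,
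\begin{equation}\label{noise}
\Big\|\sum_{j=k}^{k'-1}e_j\Big\|^2\le n^{-\kappa}\,\frac{k'-k}{n}\qquad\text{for }n\le k<k'\le8n.
\end{equation}
Then $(x_k)$ converges at a polynomial rate.
\end{proposition}

Constants $C$, and those in $\cO$, $\Omega$ and $\asymp$, may depend on $f,g,\B$ and the schedule. They never depend on $\mu$, $n$ or the iteration indices.

\subsection{Preliminary Results}

\textit{Definable} means globally subanalytic. The restrictions of $f$ and $g$ to balls are definable. We use $C^1$ cell decomposition, definable choice, and Puiseux expansions in one variable \cite{DM}. We also use two standard uniformity properties of a definable family, the second being a consequence of Hardt triviality.
\begin{itemize}
\item[(U1)] Functions of one variable are piecewise $C^1$ and monotone, with a bounded number of pieces.
\item[(U2)] Sets have a bounded number of connected components. Two points of a component are joined within it by a path from a fixed definable family.
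\end{itemize}

We rely on two deeper results. The first is the existence of Lipschitz stratifications \cite{Mos,Par}, in its equivalent formulation by vector fields \cite{Par,NV}. The uniformity in families is from \cite{NV,HY}.

\begin{fact}[Lipschitz Stratification]\label{strat}
Consider finitely many definable families, indexed by $\mu$, of subsets of a closed cube $\cK\subset\R^M$. There are a constant $C$ and definable families of closed sets $Z^0_\mu\subset\dots\subset Z^M_\mu=\cK$ with the following properties.
\begin{enumerate}
\item $Z^0_\mu$ is finite and nonempty, and $Z^j_\mu\setminus Z^{j-1}_\mu$ is a $j$-dimensional $C^1$ manifold. The connected components of these sets are called strata. Each given set is a union of strata.
\item Call a vector field \emph{tangent} if each of its values is tangent to the stratum through that point. If $Y$ is compact and $Z^{j-1}_\mu\subset Y\subset Z^j_\mu$, every $\ell$-Lipschitz tangent field on $Y$ extends to a $C\ell$-Lipschitz tangent field on $Z^j_\mu$.
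\end{enumerate}
\end{fact}

Call a function analytic near $[0,1]^q$ \textit{monomial} if it is identically zero, or equals $y^A=\prod_ly_l^{A_l}$ times an analytic function with no zero in $[0,1]^q$. Here the $A_l$ are nonnegative integers.

\begin{fact}[Monomial Charts]\label{charts}
Every bounded definable set is a finite union of sets $\phi((0,1)^q)$, where each coordinate of $\phi$ is monomial.
\end{fact}

This is Hironaka's rectilinearization theorem \cite[Theorem 0.2]{BM}, followed by \cite[Theorem 4.4]{BM}. On the span of each quadrant, the latter is applied to the product of the quadrant's coordinates and the nonzero components of the map. One then splits small coordinate cubes according to signs.

\begin{lemma}[Definable Tangent Fields]\label{tangent}
In Fact \ref{strat}, let $j\ge1$, let $z\in Z^j_\mu\setminus Z^{j-1}_\mu$, and let $v$ be tangent at $z$. There is a tangent field $V$ on $\cK$, depending definably on $(\mu,z,v)$, with $V(z)=v$ and $\Lip V\le C\|v\|/\dist(z,Z_\mu^{j-1})$.
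\end{lemma}
\begin{proof}
We omit $\mu$. Let $\Pi_w$ be the orthogonal projection onto the tangent space at $w$. Extend the field that vanishes on $Z^{i-1}$ and equals a given unit tangent vector at $w$. This shows that
\[
\|\Pi_w-\Pi_{w'}\|\le C\|w-w'\|/\dist(w,Z^{i-1})\qquad\text{for }w,w'\in Z^i\setminus Z^{i-1}.
\]
Let $F$ be $\ell$-Lipschitz on $\cK$ and tangent on $Z^{i-1}$. Let $F'$ be a $C\ell$-Lipschitz tangent extension of $F|_{Z^{i-1}}$ to $Z^i$. Then $\Pi F=F'+\Pi(F-F')$, and $\|(F-F')(w)\|\le C\ell\dist(w,Z^{i-1})$. Together with the display, this shows that $\Pi F$ is $C\ell$-Lipschitz on $Z^i$.

Start from $F(w)=[1-\|w-z\|/\dist(z,Z^{j-1})]_+\,v$. For $i=j,\ldots,M$, replace $F$ by the coordinatewise McShane extension of $(\Pi F)|_{Z^i}$ to $\cK$. Each operation is definable and preserves the value at $z$.
\end{proof}

The next lemma adapts the extremal-curve argument of \cite{Kur,DD}.

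\begin{lemma}[Variation in the Parameter]\label{var}
Let $W\colon D\times J\to\R^m$ belong to a fixed definable family, where $J$ is an interval and $D$ is a convex body of diameter at most $2r$. Suppose that $\|W\|\le\beta$ and that each $W(\cdot,\mu)$ is $\ell$-Lipschitz. For non-overlapping intervals $[s_i,s_i']\subset J$,
\[
\sum_i\sup_{x\in D}\|W(x,s_i')-W(x,s_i)\|\le C(\beta+\ell r).
\]
\end{lemma}
\begin{proof}
We may assume that $W$ is scalar. Take a $C^1$ cell decomposition with $\mu$ as the first variable. It cuts $J$ at a bounded number of points, and the intervals containing a cut contribute at most $C\beta$. Between cuts, the open cells are dense in every fibre. The Lipschitz bound then makes $W$ jointly continuous there.

Let $S(\mu)$ be the supremum of $|\partial_\mu W(\cdot,\mu)|$ over the open cells. For a parameter $T>0$, choose a definable $x(\mu)$ in these cells with $|\partial_\mu W(x(\mu),\mu)|\ge\frac12\min(S(\mu),T)$. Outside a finite set,
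\[
\tfrac12\min(S(\mu),T)\le\Big|\frac{d}{d\mu}W(x(\mu),\mu)\Big|+\ell\|x'(\mu)\|.
\]
By (U1), the right side has integral at most $C(\beta+\ell r)$, uniformly in $T$. Hence $\int S\le C(\beta+\ell r)$. For almost every $x$, the segment $\{x\}\times J$ lies in the open cells except at finitely many points. So $|W(x,s')-W(x,s)|\le\int_s^{s'}S$ between cuts, and this extends to all $x$ by continuity.
\end{proof}

\subsection{Test Fields}

Fix $C_0>\max_\B(|f|+|g|)$, and put $\epsilon_\mu=\mu^{\lceil2/b\rceil}$. A \textit{test field for $(\mu,\bar x,c,v,\omega)$} is a $C$-Lipschitz map $W\colon\B\to\R^m$ with
\begin{equation}\label{test}
W(\bar x)=v\quad\text{and}\quad|\langle\nabla h_\mu(x),W(x)\rangle-\omega|\le C\big(|h_\mu(x)-c|+\epsilon_\mu\big)\quad\text{for all }x\in\B.
\end{equation}
The error is controlled by a difference of function values, which can be far smaller than the gradient.

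\begin{lemma}[Existence of Test Fields]\label{fields}
There are $\mu_*>0$ and finitely many definable functions $c_1<c_2<\cdots$ on $(0,\mu_*)$, called \emph{centres}, the first being $-C_0$ and the last $C_0$. There are also finitely many charts $y\mapsto(x,c,\mu)$, analytic near $[0,1]^q$, whose images of $(0,1)^q$ have union $\B\times[-C_0,C_0]\times(0,\mu_*)$. They satisfy the following.
\begin{enumerate}
\item In each chart, $\mu$ and all $u_i=c-c_i(\mu)$ are monomial.
\item If a $C^1$ curve in $(0,1)^q$ keeps $\mu$ constant and $|\dot y_l|\le y_l$ for all $l$, there is a test field for $(\mu,x,c,\dot x,\dot c)$. It depends definably on $(y,\dot y)$.
\item If $|c|\le C_0$ and $0<\omega\le2\min_i|c-c_i(\mu)|$, there is a test field for $(\mu,0,c,0,\omega)$. It depends definably on $(\mu,c,\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\mu\in(0,1)$ and $(x,c)\in\B\times[-C_0,C_0]$, set
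\[
z_\mu(x,c)=\big(\epsilon_\mu x,\ c,\ \epsilon_\mu(h_\mu(x)-c)\big)\in\R^M,\qquad M=m+2.
\]
These points lie in a fixed cube $\cK$ centred at $0$. Apply Fact \ref{strat} to three sets: the image of $z_\mu$, the segment $z_\mu(\{0\}\times[-C_0,C_0])$, and the part of $\cK$ where the last coordinate vanishes.

Suppose that $V=(V^1,V^2,V^3)$ is a $C$-Lipschitz tangent field whose value at $z_\mu(\bar x,c)$ is $Dz_\mu(\bar x,c)(v,\omega)$. We claim that $W(x)=V^1(z_\mu(x,c))/\epsilon_\mu$ is a test field. The map $z_\mu(\cdot,c)$ is $C\epsilon_\mu$-Lipschitz. So $W$ is $C$-Lipschitz, and $V^2(z_\mu(x,c))=\omega+\cO(\epsilon_\mu)$. Tangency to the image of $z_\mu$ gives, at $z_\mu(x,c)$,
\[
V^3=\epsilon_\mu\big(\langle\nabla h_\mu(x),W(x)\rangle-V^2\big).
\]
Tangency to the third set gives $V^3(\epsilon_\mu x,c,0)=0$. Hence $|V^3(z_\mu(x,c))|\le C\epsilon_\mu|h_\mu(x)-c|$, and the claim follows.

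Take as centres $\pm C_0$ and the middle coordinates of those points of $Z^0_\mu$ for which they lie in $[-C_0,C_0]$. Their number is constant on some $(0,\mu_*)$. In item 3, the point $z_\mu(0,c)$ is at distance at least $\omega/2$ from $Z^0_\mu$. It therefore lies in a one-dimensional stratum contained in the segment, and Lemma \ref{tangent} provides $V$.

Next let $\pi_M=z_\mu(x,c)$. For $j=M,\ldots,1$, choose definably a point $\pi_{j-1}\in Z^{j-1}_\mu$ nearest to $\pi_j$, and set $w_j=\pi_j-\pi_{j-1}$. Apply Fact \ref{charts} to the graph of $(x,c,\mu)\mapsto((u_i)_i,(w_j)_j)$. This gives item 1.

Along a curve as in item 2, the $\pi_j$ are $C^1$. Since the coordinates of $w_j$ are monomial, $\|\dot w_j\|\le C\|w_j\|$, and $w_j$ vanishes either everywhere or nowhere. We build $C$-Lipschitz tangent fields $V_j$ with $V_j(\pi_j)=\dot\pi_j$. As $Z^0_\mu$ is finite, we may take $V_0=0$. If $w_j\equiv0$, take $V_j=V_{j-1}$. Otherwise $\pi_j$ moves within $Z^j_\mu\setminus Z^{j-1}_\mu$, so the vector
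\[
\dot\pi_j-V_{j-1}(\pi_j)=\dot w_j+V_{j-1}(\pi_{j-1})-V_{j-1}(\pi_j)
\]
is tangent at $\pi_j$. Its norm is at most $C\|w_j\|=C\dist(\pi_j,Z^{j-1}_\mu)$. Add to $V_{j-1}$ the field that Lemma \ref{tangent} associates with this vector. The field $V_M$ proves item 2.
\end{proof}

\subsection{Energy Identity}

Let $n$ be a large power of two, and consider indices in $[n,8n]$. Define
\[
t=n\alpha_n,\qquad Q=n^{-\kappa},\qquad H^i_k=t\big(h_{\mu_k}(x_k)-c_i(\mu_k)\big).
\]
We omit $i$ when the centre is fixed. Note that $n\le t/\alpha_k\le8n$ and $t\epsilon_{\mu_k}\le CQ$. Decreasing $\kappa$ preserves \eqref{noise}. By the Puiseux expansions of the centres, we may thus assume that $\mu+|\mu c_i'(\mu)|\le CQ$ for $\mu\asymp n^{-b}$.

With $\Delta=x_{k+1}-x_k$, smoothness and \eqref{rec} give
\[
\alpha_k\big(h_{\mu_k}(x_{k+1})-h_{\mu_k}(x_k)\big)\le\langle e_k,\Delta\rangle-\tfrac12\|\Delta\|^2\le\|e_k\|^2-\tfrac14\|\Delta\|^2.
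\]
Passing from $\mu_k$ to $\mu_{k+1}$ changes $H$ by $\cO(tQ/n)=\cO(Q)$. Therefore
\begin{equation}\label{step}
H_{k+1}-H_k+\tfrac n4\|x_{k+1}-x_k\|^2\le CQ.
\end{equation}

\textbf{Coordinates.} For each $k$, pick a chart and a preimage $y$ of $(x_k,h_{\mu_k}(x_k),\mu_k)$. Raise every coordinate smaller than $n^{-b-3}$ to that value. This changes $x$, $u_i$ and $\log\mu$ by $\cO(n^{-3})$.

Let $A$ be the exponent vector of $\mu$. Since $\mu\asymp n^{-b}$, some coordinate with $A_l\ge1$ is $\cO(n^{-b/|A|})$, where $|A|=\sum_lA_l$. Number it last, and decrease $\kappa$ so that $y_q=\cO(\sqrt Q)$. Let $\sigma^k\in(0,1)^{q-1}$ collect the other coordinates.

For small $y_q$ we have $y_q\partial_{y_q}\log\mu=A_q+\cO(y_q)\ge\frac12$. So $(\sigma,\mu)$ may replace $(\sigma,y_q)$ as coordinates. Then $x$ and $u_i$ become definable functions $X(\sigma,\mu)$ and $U(\sigma,\mu)$ that do not depend on $n$. They are defined, with $y_q=\cO(\sqrt Q)$, whenever $\mu\asymp n^{-b}$ and $\sigma\in(0,1)^{q-1}$ has $\sigma_l\asymp\sigma^k_l$ for all $l$.

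Write $\partial_0=\mu\,\partial/\partial\mu$ and $\partial_l=\sigma_l\,\partial/\partial\sigma_l$. Implicit differentiation gives
\[
\partial_0\log y_q=\frac1{A_q+\cO(y_q)},\qquad\partial_l\log y_q=-\frac{A_l+\cO(y_l)}{A_q+\cO(y_q)},
\]
and both are analytic functions of $y$ up to the boundary. In particular, $\partial_0X$ is $y_q$ times such a function. Let $E$ be the exponent vector of $u_i$, with $E=0$ if $u_i\equiv0$, and set $\gamma_l=E_l-E_qA_l/A_q$. The chain rule yields
\begin{equation}\label{der}
\begin{gathered}
\|\partial_0X\|+\|\partial_0\partial_lX\|\le C\sqrt Q,\qquad\|\partial_lX\|\le C(\sigma_l+\sqrt Q),\\
|\partial_0U|\le C|U|,\qquad\partial_lU=\big(\gamma_l+\cO(\sigma_l+\sqrt Q)\big)U.
\end{gathered}
\end{equation}
Item 2 of Lemma \ref{fields}, rescaled by a constant, gives a definable family of test fields
\begin{equation}\label{basis}
W^l_{\sigma,\mu}\quad\text{for}\quad\big(\mu,\ X,\ c_i(\mu)+U,\ \partial_lX,\ \partial_lU\big).
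\end{equation}

\textbf{Intervals.} For an interval of indices $I=[k_0,k_1]$ with $k_0<k_1$, put $|I|=k_1-k_0$, $\tau_I=|I|/n$ and $\bar H_I=\max_I|H|$. We drop the subscript when the interval is clear. By \eqref{der}, for $k\in I$ and $\mu\in[\mu_{k_1},\mu_{k_0}]$,
\begin{equation}\label{transport}
\|X(\sigma^k,\mu)-x_k\|\le C\sqrt{Q\tau},\qquad|tU(\sigma^k,\mu)-H_k|\le C(\tau\bar H+n^{-2}).
\end{equation}
We use two measures of size.
\begin{itemize}
\item $I$ has \textit{radius} $r$ if $r^2\ge Q\tau$ and $\|x_{k'}-x_k\|^2\le r^2(k'-k)/|I|$ for all $k<k'$ in $I$.
\item $I$ has \textit{height} $\rho$ if $\rho\ge Q+\tau\bar H+\max_IH-\min_IH$. Subintervals inherit heights.
\end{itemize}

\textbf{Colours.} Given $\theta\in(0,1)$, cut $(0,1)$ into the intervals $[e^{-(j+1)\theta},e^{-j\theta})$, $j\ge0$. The \textit{colour} of $k$ consists of its chart, its choice of last coordinate, and the product of such intervals, or \textit{box}, containing $\sigma^k$. There are at most $(\theta^{-1}\log n)^C$ colours. Let $N(I)$ be the number of colours that occur in $I$.

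The following is the sewing argument of rough path theory \cite{Gub} at its critical exponent, where it loses a logarithm.

\begin{lemma}[Sewing]\label{sew}
Let $I=[k_0,k_1]$ have radius $r$. Let $(x,\mu)\mapsto W_\mu(x)$ belong to a fixed definable family. Suppose that $W_\mu$ is $C$-Lipschitz on $\B$ and $\|W_\mu(x_{k_0})-v\|\le\beta$ for all $\mu\in[\mu_{k_1},\mu_{k_0}]$. Then, for $k<k'$ in $I$,
\[
\Big|\sum_{j=k}^{k'-1}\alpha_j\big\langle W_{\mu_j}(x_j)-v,\nabla h_{\mu_j}(x_j)\big\rangle\Big|\le C(\beta+r)\,r\log n.
\]
\end{lemma}
\begin{proof}
Set $F_j=W_{\mu_j}(x_j)-v$ and
\begin{equation}\label{G}
G(j,j')=\sum_{s=j}^{j'-1}\alpha_s\nabla h_{\mu_s}(x_s)=x_j-x_{j'}+\sum_{s=j}^{j'-1}e_s.
\end{equation}
By \eqref{noise}, $\|G(j,j')\|\le2r\sqrt{(j'-j)/|I|}$. To a partition of $[k,k']$, associate the sum of $\langle F_j,G(j,j')\rangle$ over its pieces $[j,j']$. The trivial partition gives $\cO((\beta+r)r)$. The finest partition gives the sum to be bounded, and it is reached after $\cO(\log n)$ rounds of bisection.

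Cutting $[j,j']$ at $j''$ adds $\langle F_{j''}-F_j,G(j'',j')\rangle$. With $D$ the set of points of $\B$ within $r$ of $x_{k_0}$, its absolute value is at most
\[
Cr^2\,\frac{j'-j}{|I|}+2r\sup_D\|W_{\mu_{j''}}-W_{\mu_j}\|.
\]
By Lemma \ref{var} applied to $W-v$, each round contributes at most $C(\beta+r)r$.
\end{proof}

\begin{lemma}[Energy Identity]\label{energy}
There is an integer $N_0$, independent of $n$ and $\theta$, with the following property. If $I$ has radius $r$ and height $\rho$, the indices of each colour in $I$ split into at most $N_0$ \emph{classes} such that, for $k<k'$ in the same class,
\[
\Big|\,\|x_{k'}-x_k\|^2+T(H_{k'}-H_k)\Big|\le C\Big(\theta\,(r^2\log n+\tau\rho)+r\sqrt{Q\tau}+\tau^2\bar H\Big).
\]
Here $T=\sum_{j=k}^{k'-1}\alpha_j/t$ lies between $(k'-k)/(8n)$ and $(k'-k)/n$.
\end{lemma}
\begin{proof}
Fix a colour. Let $\mathcal R$ be the set of $\sigma$ in its box with
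\[
\|X(\sigma,\mu_{k_0})-x_{k_0}\|\le C_1r\quad\text{and}\quad|tU(\sigma,\mu_{k_0})-H_{k_0}|\le C_1\rho.
\]
By \eqref{transport}, for a suitable constant $C_1$ this set contains $\sigma^k$ for every $k\in I$ of that colour. Group these indices by the connected component of $\mathcal R$ containing $\sigma^k$. The set $\mathcal R$ belongs to a fixed definable family, so (U2) bounds the number of classes.

Let $\sigma\in\mathcal R$ and $v=\partial_lX(\sigma,\mu_{k_0})$. By \eqref{der}, the fields \eqref{basis} satisfy $\|W^l_{\sigma,\mu}(x_{k_0})-v\|\le Cr$ for $\mu\in[\mu_{k_1},\mu_{k_0}]$. Also by \eqref{der}, $|tU(\sigma,\mu_j)-H_j|\le C\rho$ for $j\in I$. Hence \eqref{test} gives
\[
\big\langle W^l_{\sigma,\mu_j}(x_j),\nabla h_{\mu_j}(x_j)\big\rangle=\partial_lU(\sigma,\mu_j)+\cO(\rho/t).
\]
Lemma \ref{sew} now shows that the function
\[
\Theta(\sigma)=\sum_{j=k}^{k'-1}\alpha_jU(\sigma,\mu_j)-\big\langle X(\sigma,\mu_{k_0}),G(k,k')\big\rangle
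\]
satisfies $|\partial_l\Theta|\le C(r^2\log n+\tau\rho)$ on $\mathcal R$.

By (U1) and (U2), $\sigma^k$ and $\sigma^{k'}$ are joined in $\mathcal R$ by a path along which each $\log\sigma_l$ has variation at most $C\theta$. So $|\Theta(\sigma^{k'})-\Theta(\sigma^k)|\le C\theta(r^2\log n+\tau\rho)$. On the other hand, \eqref{noise}, \eqref{transport} and \eqref{G} give
\[
\Theta(\sigma^{k'})-\Theta(\sigma^k)=T(H_{k'}-H_k)+\|x_{k'}-x_k\|^2+\cO\big(\tau^2\bar H+r\sqrt{Q\tau}\big).\qedhere
\]
\end{proof}

\subsection{Descent Analysis}

We now pass from pairs in one class to arbitrary pairs. Put $R=5N_0^2$. All $o(\cdot)$ estimates are uniform as $n\to\infty$.

\begin{lemma}[Counting]\label{count}
Let each colour in an interval $J$ be split into at most $N_0$ classes. Let $(\varphi_j)_{j\in J}$ be nonnegative, start at $0$, end at $1$, and increase by at most $1/(8R)$ per step. Suppose that $\varphi_{k'}-\varphi_k<1/(2R)$ whenever $k<k'$ are in the same class. Then some $J'=[j,j']\subset J$ satisfies
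\[
\frac{\varphi_{j'}-\varphi_j}{N(J')^2}>\frac1{N(J)^2}.
\]
\end{lemma}
\begin{proof}
For $l=0,\ldots,R-1$, let $J_l$ end just before $\varphi$ first exceeds $\frac{2l+1}{2R}$. Extend it backwards within $J$ as long as $\varphi\ge\frac{2l}{2R}$. On $J_l$, the values of $\varphi$ lie between these two levels, and the last exceeds the first by at least $1/(4R)$. The $J_l$ occur in increasing order and their ranges are $1/(2R)$ apart, so no two share a class. Hence $N(J_l)\le N_0N(J)/R$ for some $l$. Finally, $\frac1{4R}(R/N_0)^2=\frac54$.
\end{proof}

\begin{lemma}[Diffusive Bound]\label{diff}
There is a constant $C_2\ge1$ such that, with $P=(\log n)^{C_2}$, every interval of height $\rho$ has radius $\sqrt{P\rho\tau}$.
\end{lemma}
\begin{proof}
Take $\theta=(\log n)^{-2}$. Among the subintervals $J=[k_0,k_1]$ of the given interval, choose one that maximizes
\[
\Psi(J)=\frac{\|x_{k_1}-x_{k_0}\|}{\sqrt{\tau_J}\,N(J)^2}.
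\]
Let $r=\|x_{k_1}-x_{k_0}\|$, and suppose that $r^2\ge\rho\tau_J\log n$. Since $N$ is monotone under inclusion, maximality shows that $J$ has radius $r$. Lemma \ref{energy} gives, for $k<k'$ in one class of $J$,
\[
\|x_{k'}-x_k\|^2\le C\big(\theta r^2\log n+\tau_J\rho+r\sqrt{\rho\tau_J}\big)=o(r^2).
\]
By \eqref{step}, single steps in $J$ have squared length at most $C\rho/n=o(r^2)$. So Lemma \ref{count} applies to $\varphi_j=\|x_j-x_{k_0}\|/r$. It yields a subinterval with larger $\Psi$, a contradiction.

Thus $\Psi^2\le\rho\log n$ on all subintervals. The claim follows, since $N\le(\log n)^C$.
\end{proof}

\begin{lemma}[No Climbing]\label{climb}
Fix $\iota>0$. For large $n$, every interval $I=[k,k']$ satisfies
\[
H_{k'}-H_k\le n^\iota(Q+\tau_I\bar H_I).
\]
\end{lemma}
\begin{proof}
Take $\theta=1/(P\log^2n)$ and $\rho_0=Q+\tau_I\bar H_I$. Choose $J=[k_0,k_1]\subset I$ that maximizes
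\[
\Psi(J)=\frac{H_{k_1}-H_{k_0}}{|J|^{\iota/2}N(J)^2}.
\]
Let $\rho=H_{k_1}-H_{k_0}$, and suppose that $\rho\ge\rho_0P\log n$. By maximality, $H_{k_0}\le H_j\le H_{k_1}$ on $J$. So $J$ has height $2\rho$, and radius $\sqrt{2P\rho\tau_J}$ by Lemma \ref{diff}. Each error term in Lemma \ref{energy} is then $o(\tau_J\rho)$. Hence, for $j<j'$ in one class of $J$,
\[
(j'-j)(H_{j'}-H_j)\le o(|J|\rho).
\]
If $H_{j'}-H_j\ge\rho/(2R)$, maximality forces $j'-j\ge(2R)^{-2/\iota}|J|$, which contradicts this bound for large $n$. Moreover, upward steps are at most $CQ=o(\rho)$ by \eqref{step}. So Lemma \ref{count} applies to $\varphi_j=(H_j-H_{k_0})/\rho$, and contradicts maximality.

Thus $\Psi(I)\le\rho_0P\log n$. The claim follows from $|I|\le7n$ and $N(I)\le(\log n)^C$.
\end{proof}

We now use the arithmetic condition. Each difference $c_i-c_{i'}$ with $i\ne i'$ has a Puiseux expansion of some rational order $s$. In particular, it has bounded logarithmic derivative with respect to $\log\mu$. Consider these orders together with all the ratios $s=E_q/A_q$ from the charts. Over this finite set of rationals,
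\[
\kappa_1=\min_s|1-a-bs|>0.
\]
Let $\Gamma\ge1$ bound all the sums $\sum_l|\gamma_l|$, and define
\[
\delta=\min\Big\{\frac\kappa2,\frac{\kappa_1}{2\Gamma}\Big\},\qquad D_k=\min_i|H^i_k|.
\]
Since $t\asymp n^{1-a}$, the centres fall into ordered \textit{clusters} that do not depend on $n$. The quantity $t|c_i-c_{i'}|$ is $\cO(n^{-2\delta})$ within a cluster, and $\Omega(n^{2\delta})$ between clusters.

\begin{lemma}[Forced Descent]\label{move}
Let $k\in[n,4n]$ satisfy $D:=D_k\ge n^{-\delta}$, let $|H_k^i|\le2D$, and put $\rho=D/(P\log^2n)$. Then there is $k'\in(k,k+n^{1-\delta/2}]$ such that
\[
H^i_{k'}<H^i_k-\rho\qquad\text{and}\qquad|H_j^i-H_k^i|\le\rho\quad\text{for }k\le j<k'.
\]
\end{lemma}
\begin{proof}
Let $k_1=k+\lfloor n^{1-\delta/2}\rfloor$ and $I=[k,k_1]$, so that $\tau\asymp n^{-\delta/2}$. Suppose that $|H_j-H_k|\le\rho$ throughout $I$. Then $Q+\tau\bar H=o(\rho)$, so $I$ has height $3\rho$. By Lemma \ref{diff}, it has radius $r=\sqrt{3D\tau}/\log n$. We claim that there are test fields $W_\mu$, $\mu\in[\mu_{k_1},\mu_k]$, from a fixed definable family, with
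\begin{equation}\label{push}
\|W_\mu(x_k)\|^2\le Cn^{-\delta}D\qquad\text{and}\qquad t\big\langle W_{\mu_j}(x_j),\nabla h_{\mu_j}(x_j)\big\rangle\ge D/C\quad\text{for }j\in I.
\end{equation}
We consider two cases.
\begin{itemize}
\item Let $D\ge n^\delta$, and put $c(\mu)=c_i(\mu)+H^i_k/t$. For every $i'$, we have $t|c_i-c_{i'}|(\mu_k)\le3|H_k^{i'}|$, and this difference changes by a factor $1+\cO(\tau)$ over $I$. Hence $t|c(\mu)-c_{i'}(\mu)|\ge(1-C\tau)|H^{i'}_k|\ge D/2$. In particular $c(\mu)$ stays in $(-C_0,C_0)$. Apply item 3 of Lemma \ref{fields} with $c=c(\mu)$ and $\omega=D/t$. The resulting fields are bounded by $C$. By \eqref{test}, the second quantity in \eqref{push} is $D+\cO(\rho)$.

\item Let $D<n^\delta$. At $(\sigma^k,\mu_k)$, we have $|U|\asymp D/t$. With $s=E_q/A_q$, this gives
\[
\prod_{l<q}(\sigma^k_l)^{\gamma_l}\asymp|U|\mu_k^{-s}\asymp D\,n^{-(1-a-bs)}.
\]
The logarithm of the right side has absolute value at least $\frac{\kappa_1}2\log n$. So some $l$ has $\gamma_l\ne0$ and $\sigma^k_l\le Cn^{-\delta}$. Take $W_\mu=\pm W^l_{\sigma^k,\mu}$, with the sign of $\gamma_lU$. By \eqref{der} and \eqref{transport}, $\|W_\mu(x_k)\|\le Cn^{-\delta}$ and $\pm t\,\partial_lU\ge D/C$. By \eqref{test}, the second quantity in \eqref{push} is $\pm t\,\partial_lU+\cO(\rho)$.
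\end{itemize}
This proves \eqref{push}. Lemma \ref{sew} with $v=0$ now gives
\[
D\tau\le C\big(\sqrt{n^{-\delta}D}+r\big)r\log n\le CD\tau\big(n^{-\delta/4}+1/\log n\big),
\]
a contradiction. So there is a first $k'\in I$ with $|H_{k'}-H_k|>\rho$.

If $H_{k'}>H_k+\rho$, then $|H|\le3D$ on $[k,k']$ by \eqref{step}. Lemma \ref{climb} would give $\rho\le n^{\delta/4}(Q+3Dn^{-\delta/2})=o(\rho)$. The exit is therefore downwards.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We proceed in three steps.

\textit{Step 1: some $k\in[n,2n]$ has $D_k<n^{-\delta}$.} Suppose not. Starting at $n$, apply Lemma \ref{move} repeatedly, each time with a nearest centre. When $h_{\mu_k}(x_k)$ lies in the gap $(c_i,c_{i+1})$, put
\[
\vartheta_k=\frac{h_{\mu_k}(x_k)-c_i(\mu_k)}{c_{i+1}(\mu_k)-c_i(\mu_k)},\qquad\chi_k=\log\frac{\vartheta_k}{1-\vartheta_k}.
\]
Then $|\chi_k|\le C\log n$ on $[n,2n]$. During one application, the gap changes by a factor $1+\cO(n^{-\delta/2})$. So the application either ends in a lower gap, or ends in the same gap and decreases $\chi$ by at least $1/(2P\log^2n)$. At most $CP\log^3n$ applications can therefore end in $[n,2n]$. Each lasts at most $n^{1-\delta/2}$ steps, so they cannot reach $2n$. This is a contradiction.

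\textit{Step 2: barriers.} Fix $i$ and $\ell=\pm4n^{-\delta}$. We claim that
\begin{equation}\label{barrier}
H^i_k\le\ell\quad\Longrightarrow\quad H^i_j\le\ell+n^{-\delta}\qquad\text{for }n\le k\le j\le4n.
\end{equation}
Suppose that $H^i_j\le\ell+CQ$, with $C$ from \eqref{step}. If $H_j^i\le\ell$, the same bound holds at $j+1$. Otherwise, the cluster structure gives $D_j=4n^{-\delta}+\cO(n^{-2\delta})$. Lemma \ref{move} then leads to a later index with a smaller value of $H^i$, and in between $H^i$ rises by only $o(n^{-\delta})$. Induction proves \eqref{barrier}.

\textit{Step 3: summation.} By Step 1, choose $k(n)\in[n,2n]$ and $i(n)$ with $|H^{i(n)}_{k(n)}|<n^{-\delta}$. As $t$ increases with $n$, we also have $|H^{i(2n)}_{k(2n)}|<n^{-\delta}$ in the normalization of $n$. By \eqref{barrier} with $\ell>0$, the cluster of $i(2n)$ is not above that of $i(n)$. This cluster is therefore the same for all large $n$.

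It follows that $H^{i(n)}_{k(2n)}\ge-2n^{-\delta}$. Using \eqref{barrier} with both signs, we obtain $|H^{i(n)}_j|\le5n^{-\delta}$ for all $j\in[k(n),k(2n)]$. This interval has height $Cn^{-\delta}$. By Lemma \ref{diff}, the iterates on it have diameter at most $C\sqrt{Pn^{-\delta}}$. Summing over powers of two shows that $(x_k)$ converges, with $\|x_k-x_\infty\|=\cO(k^{-\delta/3})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm} and Corollary \ref{cor:stat}}

\subsubsection{Convergence of the Iterates}

By \eqref{cond}, we may choose $\kappa\in(0,1)$ with $\kappa<2a+\nu-1-2/p$. Burkholder's inequality, applied within batches and then across iterations, gives
\[
\E\Big\|\sum_{j=k}^{k'-1}e_j\Big\|^p\le C\big(n^{-2a-\nu}(k'-k)\big)^{p/2}\qquad\text{for }n\le k<k'\le8n.
\]
There are $\cO(n)$ dyadic blocks of indices in $[n,8n)$. By Markov's inequality, all of them satisfy \eqref{noise} with an extra factor $1/49$, except with probability $\cO(n^{1-p(2a+\nu-1-\kappa)/2})$. The exponent is negative, so these probabilities are summable over powers of two.

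Every block of indices is a disjoint union of dyadic ones, with at most two of each length. The triangle inequality and the Borel--Cantelli lemma thus give \eqref{noise} for all large $n$, almost surely. We conclude by applying Proposition \ref{prop} to balls of integer radius.

For the last claim, let $\mathcal L_k=g(x_k)-\inf g+\mu_k(f(x_k)-\inf f)\ge0$, and let $\E_k$ denote expectation conditional on the past. Since $\mu_k$ decreases, smoothness gives
\begin{equation}\label{lyap}
\E_k\mathcal L_{k+1}\le\mathcal L_k-\frac{\alpha_k}2\|\nabla h_{\mu_k}(x_k)\|^2+Ck^{-2a-\nu}.
\end{equation}
The last term is summable, so $\mathcal L_k$ converges almost surely by the supermartingale convergence theorem. If $g$ is coercive, $(x_k)$ is then bounded.\qed

\subsubsection{Stationarity}

Summing \eqref{lyap} gives $\sum_k\alpha_k\E\|\nabla h_{\mu_k}(x_k)\|^2<\infty$. Hence $\E\|\nabla h_{\mu_{N_K}}(x_{N_K})\|^2=\cO(K^{a-1})$. Item 1 follows from
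\[
d_k=\nabla h_{\mu_k}(x_k)/\mu_k\qquad\text{and}\qquad\|\nabla g(x_k)\|\le\|\nabla h_{\mu_k}(x_k)\|+\mu_kG_f.
\]
The series $\sum_k\alpha_k\|\nabla h_{\mu_k}(x_k)\|^2$ is also finite almost surely. As $\sum\alpha_k=\infty$, we get $\nabla g(x_\infty)=0$. If $a+2b<1$, then $\sum\alpha_k\mu_k^2=\infty$, so $d_k\to0$ along a subsequence.

The function $g$ has finitely many critical values $g^*$ on $\B$. For each, let $\mathcal C$ be the set of critical points in $\B$ with that value. Apply Fact \ref{strat} to the graph of $(g-g^*)|_\B$, to $\B\times\{0\}$ and to $\mathcal C\times\{0\}$. The strata in the last set give the partition.

Let $g^*=g(x_\infty)$, and let $v\neq0$ be tangent to the piece containing $x_\infty$. As in the proof of Lemma \ref{fields}, Lemma \ref{tangent} gives a Lipschitz field $W$ with $W(x_\infty)=v$ and $\langle\nabla g,W\rangle=\cO(|g-g^*|)$. By the \L ojasiewicz inequality \cite{Kur}, $|g-g^*|=o(\|\nabla g\|)$ near $x_\infty$. Along the subsequence, $\lambda_k\|\nabla g(x_k)\|$ is bounded, so $\lambda_k\langle\nabla g(x_k),W(x_k)\rangle\to0$. Since $\langle d_k,W(x_k)\rangle\to0$ as well, we obtain $\langle\nabla f(x_\infty),v\rangle=0$.\qed

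\end{document}
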